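# Exact semidefinite characterization of generalization in learning-enabled dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability and dissipativity arguments bound the generalization error of a learning dynamics from above. We show that its worst case can be computed exactly. Consider a linear plant in feedback with an average of $N$ sampled operators, observed for $T$ steps. Over all dimensions and data distributions, the closure of its attainable training and test error curves is described by an explicit semidefinite program with $N+2$ blocks of order $O(T)$. This holds for smooth losses and for operators obeying an incremental sector constraint. Hence every valid dimension-free bound on the expected generalization gap or excess risk has a matrix inequality certificate, up to arbitrarily small slack. A larger finite program covers multi-pass stochastic methods. We also determine the reach of one-sample replacement. It yields the exact $1/N$ term for a fixed nondegenerate plant, whereas at finite $N$ certificates that replace at most $q$ samples can lose a factor of order $\sqrt{N/q}$.

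## I. Introduction

A learning algorithm generalizes when its error on fresh data stays close to its error on the training set. For iterative methods, the usual way to establish this is *algorithmic stability* [2], [3]: one replaces a single sample and follows the distance between the two resulting trajectories.

Fabiani [1] recently expressed this argument in the language of robust control. The replaced sample becomes a disturbance, the operator increment becomes a sector-bounded uncertainty, and a matrix inequality bounds the gain of the loop. The condition is only sufficient. A large certified gain may reflect a poor algorithm or a poor certificate, so two algorithms cannot be ranked by it. This raises a basic question: *is there a tractable family of matrix inequalities that captures generalization exactly?*

The obstacle is that the expected test error involves the trajectories of all possible datasets, and these are coupled through the samples they share. A bad pair of neighboring trajectories need not come from a bad distribution. We resolve this by expanding every signal according to the number of samples on which its components depend. Each order then evolves through its own copy of the plant. The copies are linked by finitely many quadratic constraints, and every solution of these constraints is realized, in the limit, by a learning problem.

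### A. Related work

Stability gives upper bounds for regularization [2] and gradient methods [3], [5], and [1], [4] automate the search for such bounds. Lower bounds have been built for particular algorithms, and are sharp at best up to constants [6]–[10]. The device of assigning orthogonal, or nearly orthogonal, directions to samples or sets of samples comes from that literature [6]–[8].

For the *optimization* error, exact worst cases are provided by performance estimation [11], [12], whose interpolation and Gram matrix arguments we use. Rubbens, Colla and Hendrickx [13] take expected Gram matrices as variables and obtain tight programs of exponential size for stochastic oracles. Hu and Ouyang [14] give a program of polynomial size for stochastic interpolation, also exact up to closure. These works concern noisy evaluations of one objective, and not the discrepancy between a reused sample and the population that generated it.

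Symmetry reduction appears in performance estimation in [15]. Ours relies on the Hoeffding decomposition [16], [17] and is in the spirit of Delsarte's method [18]. We know of no earlier exact characterization of the test error for general first-order dynamics.

### B. Summary of contributions and paper organization

The contributions are as follows:

i) We characterize the attainable learning curves of every full-batch linear realization by a semidefinite program (SDP) of polynomial size (Theorem III.1). A finite SDP covers randomized sampling schemes (Theorem III.4);

ii) We deduce that the dual certificates are complete. For Lipschitz losses, the bound given by mean-square stability equals the worst-case gap (Corollaries III.2 and III.3);

iii) We compute the limit of $N$ times the worst-case gap by a two-block SDP built on the sensitivity system of [1] (Theorem IV.1);

iv) We show that certificates must compare datasets differing in $\Omega(N)$ samples to be tight, even up to constants, for all realizations (Theorem IV.2).

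The setting is fixed in §II. The characterization is proved in §III, and §IV examines one-sample sensitivity. In §V we obtain sharp constants for gradient descent and regularized empirical risk minimization.

## II. Problem formulation and preliminaries

Let $\mathcal S_N=(\xi_1,\dots,\xi_N)$ be i.i.d. with law $\mathbb P$. We consider the dynamics in $\mathbb R^d$

$$
y_k=-\sum_{l=0}^{k}h_{kl}u_l,\qquad u_k=\hat\Phi(y_k,\mathcal S_N):=\frac1N\sum_{i=1}^N\phi(y_k,\xi_i),\qquad 0\le k\le T. \tag{1}
$$

The lower triangular matrix $H=(h_{kl})$ is the *realization*, and $y_T$ is the hypothesis. A plant $(\mathsf A,\mathsf B,\mathsf C,\mathsf D)\otimes I_d$ started at rest has $h_{kk}=-\mathsf D$ and $h_{kl}=-\mathsf C\mathsf A^{k-l-1}\mathsf B$ for $l<k$. Time-varying plants and arbitrary linear readouts are also allowed. Thus (1) includes gradient descent, heavy-ball, Nesterov, extragradient and proximal methods.

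Fix real numbers $m<L$, constants $\kappa,M>0$ and $R,\sigma\ge0$, and $B\in(0,\infty]$, with $B=\infty$ unless $m=0$. Put

$$
Q(y,g):=\langle g-my,\;g-Ly\rangle .
$$

An *instance* consists of a dimension $d$, a law $\mathbb P$, and measurable maps $\phi$ and $\ell$, the latter being the loss.

**Standing Assumption II.1.** One of the following two classes is fixed.

- **(O)** For every $\xi,y,y'$, we have $Q(y-y',\phi(y,\xi)-\phi(y',\xi))\le0$. Each $\ell(\cdot,\xi)$ is $\kappa$-Lipschitz with values in $[0,M]$.
- **(G)** Each $\ell(\cdot,\xi)-\frac m2\|\cdot\|^2$ is convex and $(L-m)$-smooth, and $\phi=\nabla_y\ell$.

In both cases $\|\phi\|\le B$, and some $y_\star$ satisfies

$$
\mathbb E\,\phi(y_\star,\xi)=0,\qquad \|y_\star\|\le R,\qquad \mathbb E\|\phi(y_\star,\xi)\|^2\le\sigma^2 .
$$

Finally, $h_{kk}\ge0$ and $1+mh_{kk}>0$ for every $k$. □

Class (G) contains strongly convex, convex and, when $m<0$, nonconvex losses. Its gradients also obey the sector condition of (O). This condition makes $y\mapsto y+h_{kk}\hat\Phi(y,\mathcal S_N)$ Lipschitz and strongly monotone, so (1) has a unique solution.

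With $\xi$ an independent test sample, the *learning curve* of an instance is $(\hat r_k,r_k)_{k=0}^T$, where

$$
\hat r_k:=\mathbb E\,\frac1N\sum_{i=1}^N\big[\ell(y_k,\xi_i)-\ell(y_\star,\xi_i)\big],\qquad r_k:=\mathbb E\big[\ell(y_k,\xi)-\ell(y_\star,\xi)\big].
$$

The expected generalization gap is $r_T-\hat r_T$, and $\mathrm{gap}_N$ denotes its supremum over all instances. In class (G) with $m\ge0$, $r_T$ is the expected excess risk. We write $\mathcal S_N^i$ for $\mathcal S_N$ with $\xi_i$ replaced by an independent sample $\xi'$.

Below, $C$ denotes constants that depend only on $H$ and the class parameters.

**Lemma II.2.** For every dataset and all points $y'_0,\dots,y'_T$,

$$
\max_k\|y_k-y'_k\|\le C\max_k\Big\|y'_k+\sum_{l\le k}h_{kl}\hat\Phi(y'_l,\mathcal S_N)\Big\|.
$$

In particular, $\|y_k-y_\star\|\le C(R+\|\hat\Phi(y_\star,\mathcal S_N)\|)$. □

*Proof.* Let $\delta$ be the maximum on the right. Subtract the equations at time $k$ and take the inner product with $y_k-y_k'$. The sector condition gives $(1+mh_{kk})\|y_k-y_k'\|\le\delta+C\sum_{l<k}\|y_l-y_l'\|$. Induction on $k$ proves the first claim, and $y'_k=y_\star$ gives the second. ■

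Hence all trajectories and operator values are square integrable, and learning curves are finite.

### A. Preliminaries on interpolation

Consider triples $\theta=(y,g,v)$, where $y,g$ lie in a Hilbert space and $v\in\mathbb R$. Write $(\Delta y,\Delta g,\Delta v)=\theta-\theta'$. We call the ordered pair $(\theta,\theta')$ *admissible* if $\|g\|^2\le B^2$ and

$$
\begin{aligned}
\text{(O)}\quad&Q(\Delta y,\Delta g)\le0,\qquad (\Delta v)^2\le\kappa^2\|\Delta y\|^2,\qquad |\Delta v|\le M;\\
\text{(G)}\quad&\tfrac12\langle g+g',\Delta y\rangle+\frac{Q(\Delta y,\Delta g)}{2(L-m)}\le\Delta v .
\end{aligned}\tag{2}
$$

For $m=0$, condition (G) reads

$$
D(\theta,\theta'):=v-v'-\langle g',y-y'\rangle-\tfrac1{2L}\|g-g'\|^2\ge0. \tag{3}
$$

The next lemma collects classical extension theorems.

**Lemma II.3.** All ordered pairs in a finite family of triples over $\mathbb R^d$ are admissible if and only if there are maps $\phi,\ell$ of the given class, with $\|\phi\|\le B$, and a constant $c$ such that $\phi(y)=g$ and $\ell(y)=v+c$ for every triple. □

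*Proof.* Let first $B=\infty$. Case (G) is the interpolation theorem [12, Th. 4], applied to $\ell-\frac m2\|\cdot\|^2$. In case (O), $Q\le0$ says that $\phi-\frac{L+m}2\mathrm{id}$ is $\frac{L-m}2$-Lipschitz. Kirszbraun's theorem [19] extends $\phi$, and McShane's theorem [20], followed by truncation, extends $\ell$.

Let now $m=0$ and $B<\infty$. In case (G), take the infimal convolution of the interpolant with $B\|\cdot\|$. This preserves convexity, smoothness and the data. In case (O), the pairs $(g,y-g/L)$ form a monotone relation. It has a maximal monotone extension $\mathcal A$ whose domain lies in the convex hull of the vectors $g$ [21, §21.2]. Take $\phi=(\mathcal A+\mathrm{id}/L)^{-1}$. ■

### B. Preliminaries on orthogonal expansions

Every square-integrable vector function of i.i.d. variables $(\xi_i)_{i\in I}$ has a unique *Hoeffding decomposition* $\sum_{A\subseteq I}F_A(\xi_A)$, in which each kernel $F_A$ has zero mean in each of its arguments [16], [17]. Such kernels are orthogonal in $L^2$ when evaluated on different index sets. By uniqueness, they inherit the permutation symmetries of the function.

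## III. Lossless certification of generalization

### A. Lifted dynamics and exact learning curves

Fix one *marked* sample. Its operator and loss can be evaluated at three kinds of *nodes*:

- $k^{\rm in}$: the point $y_k$ of a dataset that contains the marked sample;
- $k^{\rm out}$: the point $y_k$ of a dataset that does not contain it;
- $\star$: the point $y_\star$.

A node $a$ involves $n_a$ unmarked samples, where $n_a=N-1$, $N$ and $0$, respectively.

Let $\mathcal H_0,\dots,\mathcal H_{N+1}$ be Hilbert spaces. An *array at node* $a$ is a family of vectors $z_p^\epsilon\in\mathcal H_p$, with $\epsilon\in\{0,1\}$ and $\epsilon\le p\le n_a+\epsilon$. The entry $z_p^\epsilon$ stands for a component that depends on $p$ samples, which include the marked one exactly when $\epsilon=1$. For arrays at nodes $a,b$ and an *overlap* $0\le s\le\min\{n_a,n_b\}$, define

$$
[z,z']_s:=\sum_{p=0}^s\binom sp\Big(\langle z^0_p,z'^{\,0}_p\rangle+\langle z^1_{p+1},z'^{\,1}_{p+1}\rangle\Big). \tag{4}
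$$

The unknowns are a vector $y_\star\in\mathcal H_0$ and, for each node $a$, an array $g_a$ and a scalar $v_a$. They are normalized by

$$
v_\star=0,\qquad g^0_{\star,0}=0,\qquad \|y_\star\|^2\le R^2,\qquad\|g^1_{\star,1}\|^2\le\sigma^2 . \tag{5}
$$

Each order $0\le p\le N$ passes through its own copy of the plant:

$$
u_{k,p}:=\Big(1-\frac pN\Big)g^0_{k^{\rm in},p}+\frac pN\,g^1_{k^{\rm in},p},\qquad y_{k,p}:=-\sum_{l\le k}h_{kl}u_{l,p}. \tag{6}
$$

The entries in (6) that are undefined have coefficient zero. The position arrays are as follows. At $k^{\rm in}$, we set $y^0_p=y^1_p=y_{k,p}$. At $k^{\rm out}$, we set $y^0_p=y_{k,p}$ and $y^1_p=0$. At $\star$, we set $y^0_0=y_\star$ and $y^1_1=0$.

For every ordered pair of nodes and every overlap we impose the *constraint* $(a,b,s)$. It is the admissibility of $(y_a,g_a,v_a)$ and $(y_b,g_b,v_b)$, after expanding all inner products and reading them as

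- $[\cdot,\cdot]_{n_a}$ between two arrays of the first triple,
- $[\cdot,\cdot]_{n_b}$ between two arrays of the second triple,
- $[\cdot,\cdot]_s$ between one array of each.

Let $Z_p\succeq0$ be the Gram matrix of the unknown vectors in $\mathcal H_p$. Its order is at most $4T+5$. All constraints are linear in $(Z,v)$, except the Lipschitz condition in (O), which is a $2\times2$ linear matrix inequality. Denote the feasible set by $\mathcal K_N$. It has $N+2$ matrix variables and $O(N(T+1)^2)$ constraints.

**Theorem III.1.** The set $\mathcal K_N$ is convex and compact. Its projection onto the coordinates $(v_{k^{\rm in}},v_{k^{\rm out}})_{k=0}^T$ is the closure of the set of learning curves $(\hat r_k,r_k)_{k=0}^T$ of all instances. In particular,

$$
\mathrm{gap}_N=\max_{\mathcal K_N}\,(v_{T^{\rm out}}-v_{T^{\rm in}}),\qquad \sup r_T=\max_{\mathcal K_N}\,v_{T^{\rm out}} .
$$

□

*Proof.* Steps 1 and 2 turn an instance into a feasible point. Steps 3 and 4 prove the converse.

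*Step 1: averaging.* Fix an instance and an i.i.d. sequence $\xi_0,\xi_1,\dots$, in which $\xi_0$ is marked. For a node $a$ and a set $J$ of $n_a$ positive integers, let $Y_a(J)$ be $y_k(\xi_0,\xi_J)$, $y_k(\xi_J)$ or $y_\star$, according to the kind of node. Put

$$
G_a(J)=\phi(Y_a(J),\xi_0),\qquad v_a=\mathbb E\big[\ell(Y_a(J),\xi_0)-\ell(y_\star,\xi_0)\big].
$$

Then $v_{k^{\rm in}}=\hat r_k$ and $v_{k^{\rm out}}=r_k$.

Take $\mathcal H_p=L^2(\mathbb P^p;\mathbb R^d)$. Since (1) is symmetric in the samples, the Hoeffding decompositions have the form

$$
y_k(\xi_I)=\sum_{A\subseteq I}y_{k,|A|}(\xi_A),\qquad G_a(J)=\sum_{A\subseteq J}\Big(\gamma^0_{a,|A|}(\xi_A)+\gamma^1_{a,|A|+1}(\xi_0,\xi_A)\Big),
$$

with all kernels symmetric in $\xi_A$. The kernels of $Y_a(J)$ form the position array described after (6).

By orthogonality, the expected inner product of two such random vectors, built on $J$ and $J'$, is the pairing (4) of their kernel arrays with $s=|J\cap J'|$. Both evaluations use the same maps $\phi(\cdot,\xi_0)$ and $\ell(\cdot,\xi_0)$, so they are admissible for every outcome. Take expectations, using Jensen's inequality for the conditions on $\Delta v$ in (O). This gives every constraint $(a,b,s)$, with $\gamma$ in place of $g$.

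*Step 2: symmetrization.* Let $g^\epsilon_{a,p}$ be the orthogonal projection of $\gamma^\epsilon_{a,p}$ onto the kernels that are symmetric in all $p$ arguments. Position kernels are symmetric, so every product involving a position is unchanged.

The remaining quantities are $\|g\|^2$ and $\|\Delta g\|^2$. The first cannot increase. The second is a sum of terms

$$
\tbinom sp\|\gamma-\gamma'\|^2+\Big[\tbinom{n_a}p-\tbinom sp\Big]\|\gamma\|^2+\Big[\tbinom{n_b}p-\tbinom sp\Big]\|\gamma'\|^2,
$$

where $\gamma=\gamma^\epsilon_{a,p+\epsilon}$ and $\gamma'=\gamma^\epsilon_{b,p+\epsilon}$, missing entries being zero. The coefficients are nonnegative, so it cannot increase either. All constraints are therefore preserved.

The component of $u_k$ on a set $A$ of size $p$ is

$$
\frac{N-p}N\gamma^0_{k^{\rm in},p}(\xi_A)+\frac1N\sum_{j\in A}\gamma^1_{k^{\rm in},p}(\xi_j,\xi_{A\setminus j})=\Big(1-\frac pN\Big)g^0_{k^{\rm in},p}(\xi_A)+\frac pNg^1_{k^{\rm in},p}(\xi_A).
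$$

Taking components in (1) now gives (6), and (5) follows from Standing Assumption II.1. We have obtained a point of $\mathcal K_N$ with the given learning curve.

*Step 3: realization.* Conversely, take a point of $\mathcal K_N$, and factor its Gram matrices so that every $\mathcal H_p=\mathbb R^{4T+5}$. Let $n\ge2N+1$. Let $e_A$ be orthonormal vectors indexed by the subsets $A$ of $[n]=\{1,\dots,n\}$ with $|A|\le N+1$, and write $e_j=e_{\{j\}}$. For an array $z$ at node $a$, a label $j\in[n]$, and a set $J\subseteq[n]\setminus\{j\}$ of size $n_a$, define

$$
z(j,J):=\sum_{A\subseteq J}\Big(e_A\otimes z^0_{|A|}+e_{A\cup\{j\}}\otimes z^1_{|A|+1}\Big). \tag{7}
$$

Counting common subsets gives

$$
\langle z(j,J),z'(j,J')\rangle=[z,z']_{|J\cap J'|}. \tag{8}
$$

Thus the constraints, which were averages in Step 1, now hold pointwise. For each fixed $j$, the triples $(y_a(j,J),g_a(j,J),v_a)$ are pairwise admissible as $a$ and $J$ vary. Lemma II.3 provides maps $\phi(\cdot,j)$ and $\ell(\cdot,j)$ that interpolate them.

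For a set $I\subseteq[n]$ of size $N$, put $Y_k(I)=\sum_{A\subseteq I}e_A\otimes y_{k,|A|}$. This point equals $y_{k^{\rm in}}(j,I\setminus j)$ if $j\in I$, and $y_{k^{\rm out}}(j,I)$ if $j\notin I$. A set $A\subseteq I$ of size $p$ contains $p$ of the $N$ labels in $I$. Hence

$$
\frac1N\sum_{j\in I}\phi(Y_k(I),j)=\frac1N\sum_{j\in I}g_{k^{\rm in}}(j,I\setminus j)=\sum_{A\subseteq I}e_A\otimes u_{k,|A|}.
$$

By (6) and uniqueness, $(Y_k(I))_k$ is the trajectory of (1) on the dataset $I$. Relative to $Y_\star=e_\emptyset\otimes y_\star$, the loss of label $j$ at $Y_k(I)$ is exactly $v_{k^{\rm in}}$ if $j\in I$, and $v_{k^{\rm out}}$ otherwise.

*Step 4: the distribution.* We have $\phi(Y_\star,j)=e_j\otimes g^1_{\star,1}$. To cancel the mean, add one more label with

$$
\phi(y,n+1)=m(y-Y_\star)-n^{-1/2}\sum_{j\le n}e_j\otimes g^1_{\star,1}.
$$

Its loss is zero in case (O), and a potential of this map in case (G). Give it probability $1/(1+\sqrt n)$, and spread the remaining mass uniformly on $[n]$. Then $\mathbb E\phi(Y_\star,\xi)=0$, and $\|\phi(Y_\star,j)\|=\|g^1_{\star,1}\|\le\min\{\sigma,B\}$ for every label. So this is an instance.

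By Lemma II.2, its trajectories, the operator values along them, and the relative losses are bounded by a constant independent of $n$. With probability tending to one as $n\to\infty$, the training and test samples are distinct elements of $[n]$. The learning curve therefore converges to $(v_{k^{\rm in}},v_{k^{\rm out}})_k$.

The same constant bounds $|v_a|$ and $\|g_a(j,J)\|$, uniformly over $\mathcal K_N$. By (7), it bounds every entry of $g_a$. Hence the closed convex set $\mathcal K_N$ is compact, and its projection is closed. ■

On the instances of Step 4, the training and test errors converge in probability, and not only in mean. Thus no uniform high-probability bound on the gap can lie below $\mathrm{gap}_N$.

By (8), feasibility can also be checked directly on the vectors (7). We call them the *realized form* of a point, and use it in §IV and §V. There $I$ denotes the dataset, $j$ the marked label, and $\mathbf 1_I:=\sum_{i\in I}e_i$.

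### B. Completeness of certificates and the role of stability

The dual SDP consists of one matrix inequality for each order. For instance, in class (G) with $B=\infty$, write constraint $(a,b,s)$ as $\sum_p\operatorname{tr}(\mathscr M_p^{abs}Z_p)\le v_a-v_b$. Let $E_0$ and $E_1$ select the diagonal entries $\|y_\star\|^2$ and $\|g^1_{\star,1}\|^2$, and let $E_p=0$ for $p\ge2$. A *certificate* for a linear criterion $c^\top v$ consists of multipliers $\lambda_{abs},\mu_p\ge0$ such that

$$
\sum_{a,b,s}\lambda_{abs}(v_b-v_a)\equiv c^\top v,\qquad\sum_{a,b,s}\lambda_{abs}\mathscr M_p^{abs}+\mu_pE_p\succeq0\quad(0\le p\le N+1).
$$

It proves the bound $c^\top v\le\mu_0R^2+\mu_1\sigma^2$.

**Corollary III.2.** In either class, a linear function of the learning curve is at most $\eta$ on all instances if and only if, for every $\varepsilon>0$, the dual SDP has a feasible point of value at most $\eta+\varepsilon$. □

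*Proof.* The set $\mathcal K_N$ is compact and contains the origin. A closed convex program with a nonempty bounded solution set has no duality gap [22, Th. 30.4]. Now apply Theorem III.1. ■

In [1], the loss that scores the hypothesis need not be the one that drives the dynamics. In that setting, mean-square stability in the sense of [5] is necessary as well as sufficient. Define $\beta_N$ as the supremum of $\|y_T(\mathcal S_N)-y_T(\mathcal S_N^1)\|_{L^2}$ over all instances.

**Corollary III.3.** In either class,

$$
\beta_N^2=\max_{\mathcal K_N}\;2\sum_{p=1}^N\binom{N-1}{p-1}\|y_{T,p}\|^2 . \tag{9}
$$

If the hypothesis is scored by an arbitrary $\kappa$-Lipschitz loss with values in $[0,M]$, the worst-case expected gap equals $\min\{M,\kappa\beta_N\}$. □

*Proof.* In Step 1, the objective of (9) is the mean-square distance between neighboring hypotheses. In Step 3,

$$
\|Y_T(I)-Y_T(I')\|^2=2\sum_p\Big[\tbinom Np-\tbinom{|I\cap I'|}p\Big]\|y_{T,p}\|^2. \tag{10}
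$$

This equals the objective when $|I\cap I'|=N-1$, and is at least as large for all $I\ne I'$. Together with Step 4, this proves (9).

For a scoring loss $\tilde\ell$, the expected gap is $\mathbb E[\tilde\ell(y_T(\mathcal S_N^1),\xi_1)-\tilde\ell(y_T(\mathcal S_N),\xi_1)]$, which is at most $\min\{M,\kappa\beta_N\}$. Conversely, realize a maximizer of (9), and for $j\le n$ set

$$
\tilde\ell(y,j)=\min\big\{M,\;\kappa\operatorname{dist}(y,\{Y_T(I):I\ni j\})\big\},
$$

with $\tilde\ell(\cdot,n+1)=0$. At $Y_T(I)$, this loss vanishes for $j\in I$ and is at least $\min\{M,\kappa\beta_N\}$ for $j\in[n]\setminus I$. Let $n\to\infty$. ■

### C. Stochastic and multi-pass dynamics

Symmetry in the samples is needed only to make the program small. Let $\omega$ be a random seed with finitely many values, independent of the data. Replace (1) by

$$
y_k=-\sum_{l\le k}h^\omega_{kl}u_l,\qquad u_k=\sum_{i=1}^N\rho^\omega_{ki}\,\phi(y_k,\xi_i), \tag{11}
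$$

where each $\rho_k^\omega$ is a probability vector and each $H^\omega$ satisfies Standing Assumption II.1. This covers multi-pass stochastic gradient descent, reshuffling, mini-batches and variance reduction.

**Theorem III.4.** The closure of the set of learning curves of (11) is a linear image of the compact feasible set of an explicit finite SDP. □

*Proof.* The nodes are now $a=(\omega,k,i)$, meaning that sample $i(a)=i\in\{0,\dots,N\}$ is evaluated at $y_k$ in run $\omega$. Index $0$ is the test sample. There is also the node $\star$, with $i(\star)=0$. Arrays have entries $z_\alpha\in\mathcal H_{|\alpha|}$, indexed by the ordered tuples $\alpha$ of distinct elements of $\{0,\dots,N\}$.

Require $g_{a,\alpha}=0$ when $i(a)\neq0$ and $0\in\alpha$. At $\star$, allow only the entries $g_{\star,(0)}$ and $y_{\star,\emptyset}$, with norms at most $\sigma$ and $R$, and put $v_\star=0$. Define the other position arrays entrywise by (11), with $g_{(\omega,k,i)}$ in place of $\phi(y_k,\xi_i)$.

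For all nodes $a,b$ and each partial injection $\pi$ of $\{0,\dots,N\}$ into itself with $\pi(i(a))=i(b)$, impose admissibility. Mixed products are read as

$$
[z,z']_\pi=\sum_{\alpha\subseteq\operatorname{dom}\pi}\langle z_\alpha,z'_{\pi(\alpha)}\rangle,
$$

and unmixed products as $[\cdot,\cdot]_{\rm id}$. The learning curve is obtained by averaging the $v_a$ over $\omega$, with $i=0$ for $r_k$, and with $i$ uniform on $[N]$ for $\hat r_k$.

Given an instance, let $g_{a,\alpha}$ be the Hoeffding kernel of the operator value on the index set of $\alpha$, with arguments ordered by $\alpha$, divided by $\sqrt{|\alpha|!}$. Couple two sample tuples by $\xi'_{\pi(i)}=\xi_i$, leaving the other entries independent. Expected inner products then equal $[\cdot,\cdot]_\pi$, so the averaging of Step 1 gives a feasible point.

Conversely, given a feasible point and an injection $\iota:\{0,\dots,N\}\to[n]$, put $z(\iota)=\sum_\alpha e_{\iota(\alpha)}\otimes z_\alpha$. Here the orthonormal vectors are indexed by ordered tuples of labels. Then $\langle z(\iota),z'(\iota')\rangle=[z,z']_\pi$ for $\pi=\iota'^{-1}\circ\iota$.

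Assign the triple $(y_a(\iota),g_a(\iota),v_a)$ to the label $\iota(i(a))$. Triples with a common label are admissible, so Lemma II.3 applies. The positions satisfy (11) on the dataset $(\iota(1),\dots,\iota(N))$ by construction. Lemma II.2 holds for (11) with the same proof, and Step 4 concludes. ■

This program is not of polynomial size.

## IV. Exactness and limits of one-sample sensitivity

We return to (1). The certificate of [1] compares two datasets that differ in one sample, and does so at equal times. We now determine how much of $\mathcal K_N$ such comparisons capture.

### A. The large-sample limit

Consider unknowns $y_\star,\bar u_k\in\mathcal H_0$ and $w_\star,w_k,\nu_k\in\mathcal H_1$, and scalars $v_k$. Define a nominal system and a sensitivity system by

$$
\bar y_k=-\sum_{l\le k}h_{kl}\bar u_l,\qquad z_k=-\sum_{l\le k}h_{kl}(\nu_l+w_l),
$$

and impose the following conditions:

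- **(a)** $\|y_\star\|\le R$ and $\|w_\star\|\le\sigma$, and the triples $(\bar y_k,\bar u_k+w_k,v_k)$ and $(y_\star,w_\star,0)$ are pairwise admissible in $\mathcal H_0\oplus\mathcal H_1$;
- **(b)** $Q(z_k,\nu_k)\le0$ for every $k$.

Let $\Gamma$ be the supremum of $\sqrt2\,\kappa\|z_T\|$ in class (O), and of $-\langle w_T,z_T\rangle$ in class (G). After squaring in the first case, this is an SDP with two blocks that does not involve $N$.

Call $H$ *nondegenerate* if, for some $\lambda\in(m,L)$, the scalar operator $\phi(y)=\lambda(y-1)$ makes $y_0,\dots,y_T$ and $1$ pairwise distinct. This holds whenever all $h_{kk}=0$ and all $h_{k,k-1}\neq0$. Indeed, $y_0=0$ in that case, and $y_k$ is a polynomial in $\lambda$ of degree exactly $k$ for $k\ge1$.

**Theorem IV.1.** If $H$ is nondegenerate and $R>0$, then $\lim_{N\to\infty}N\,\mathrm{gap}_N=\Gamma<\infty$. □

*Proof. Upper bound.* Given an instance, let $\bar y,\bar u$ solve (1) for the mean operator $\mathbb E\phi(\cdot,\xi)$, which also obeys the sector condition. Average the admissibility conditions at the points $\bar y_k$ and $y_\star$ over $\xi$. This gives (a) for the centered functions $\phi(\bar y_k,\cdot)-\bar u_k$ and $\phi(y_\star,\cdot)$. These have the same Gram matrix in $L^2$ as

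$$
w_k=\frac{\phi(\bar y_k,\xi_1)-\phi(\bar y_k,\xi')}{\sqrt2},\qquad w_\star=\frac{\phi(y_\star,\xi_1)-\phi(y_\star,\xi')}{\sqrt2}.
$$

Let $y,y'$ be the trajectories on $\mathcal S_N$ and $\mathcal S_N^1$. Split their difference as in [1], setting

$$
z_k=\frac{N(y_k-y'_k)}{\sqrt2},\quad \nu_k=\frac{N\big(\hat\Phi(y_k,\mathcal S_N)-\hat\Phi(y'_k,\mathcal S_N)\big)}{\sqrt2},\quad \tilde w_k=\frac{\phi(y'_k,\xi_1)-\phi(y'_k,\xi')}{\sqrt2}.
$$

Then (b) holds, and $z=-H(\nu+\tilde w)$.

Since $\bar y$ is deterministic and bounded, $\|\hat\Phi(\bar y_k,\mathcal S_N^1)-\bar u_k\|_{L^2}\le C/\sqrt N$. Lemma II.2 gives $\|y'_k-\bar y_k\|_{L^2}\le C/\sqrt N$, and hence $\|\tilde w_k-w_k\|_{L^2}\le C/\sqrt N$. Applied to $y$ and $y'$, it also bounds $z_k$, and therefore $\nu_k$, by $C$ in $L^2$.

In class (O), the gap is at most $\kappa\,\mathbb E\|y_T-y_T'\|\le\sqrt2\kappa\|z_T\|_{L^2}/N$. In class (G), put $\psi=\ell(\cdot,\xi_1)-\ell(\cdot,\xi')$. By exchangeability and smoothness, the gap is

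$$
\tfrac12\mathbb E\big[\psi(y_T')-\psi(y_T)\big]=-\tfrac1N\mathbb E\langle\tilde w_T,z_T\rangle+O(N^{-2}).
$$

So $N\,\mathrm{gap}_N$ is bounded. For each $N$, choose an instance whose gap is within $N^{-2}$ of $\mathrm{gap}_N$. The associated Gram matrices and values are bounded, and each of their limit points is feasible for the two-block program. Hence $\limsup N\,\mathrm{gap}_N\le\Gamma$.

*Lower bound.* Consider the noiseless scalar instance $\phi(y)=\lambda(y-y_\star)$ with small $y_\star>0$. Its loss is zero in case (O), and its potential in case (G). By nondegeneracy, it satisfies strictly the bound $B$ and all conditions (2) between distinct triples in (a).

Mix any feasible Gram matrices and values with a small multiple of this point. The objective changes arbitrarily little. So it suffices to treat a feasible point at which these conditions are strict.

For $N\ge2$, define a candidate point of $\mathcal K_N$ whose realized form at time $k$ is

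$$
y=e_\emptyset\otimes\bar y_k+\tfrac1N\mathbf 1_I\otimes z_k,\qquad g=e_\emptyset\otimes\bar u_k+e_j\otimes w_k+\tfrac1N\mathbf 1_I\otimes\nu_k ,
$$

and put $g^1_{\star,1}=w_\star$. Averaging $g$ over $j\in I$ verifies (6). Set $v_{k^{\rm out}}=v_k$, and

$$
v_{k^{\rm in}}=v_k-\tfrac{\sqrt2\kappa}N\|z_k\|\quad\text{in (O)},\qquad v_{k^{\rm in}}=v_k+\tfrac1N\langle w_k,z_k\rangle\quad\text{in (G)}.
$$

For two triples at the same time,

$$
Q(\Delta y,\Delta g)=N^{-2}\|\mathbf 1_I-\mathbf 1_{I'}\|^2\,Q(z_k,\nu_k)\le0 .
$$

In case (G), $\frac12\langle g+g',\Delta y\rangle=\Delta v$, because $\mathbf 1_I+\mathbf 1_{I'}$ is orthogonal to $\mathbf 1_I-\mathbf 1_{I'}$. In case (O), $\Delta v\ne0$ forces $I\neq I'$, so $\|\Delta y\|\ge\sqrt2\|z_k\|/N$. Also $|\Delta v|\le M$ for large $N$. Thus (2) holds at equal times.

Every triple is within $O(N^{-1/2})$ of its nominal counterpart, uniformly in $I$. The remaining conditions were strict, so they persist for large $N$. The candidate is then feasible, and Theorem III.1 gives $\liminf N\,\mathrm{gap}_N\ge\Gamma$. ■

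In the limit, constraints between different times restrict only the nominal trajectory and the disturbance $w$. The feedback pair $(z,\nu)$ obeys the static constraint (b) and nothing else, even for gradients. So the Zames–Falb refinement suggested in [1] cannot impose any further valid restriction on that pair. This agrees with the failure of such multipliers to preserve incremental positivity [23], and with the instability mechanism of [24].

### B. Finite samples require many replacements

For $a,b\neq\star$, constraint $(a,b,s)$ compares datasets that differ in $N-1-s$ samples if both nodes are of kind "in", and in $N-s$ samples otherwise. Let $\mathcal K_N^{q}\supseteq\mathcal K_N$ be obtained by deleting the constraints for which this number exceeds $q$. By weak duality, no certificate using at most $q$ replacements can go below the optimal value over $\mathcal K_N^q$.

**Theorem IV.2.** Take class (G) with $m=0$, $L=B=R=1$ and any $\sigma$. For $N\ge16$, consider

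$$
y_0=0,\qquad y_1=-N^2u_0,\qquad y_2=-u_0-N^{-1/2}u_1,\qquad y_3=-u_2 .
$$

For every $1\le q\le N$, the following hold:

i) $\mathrm{gap}_N\le8/N$;

ii) $\sup_{\mathcal K_N^q}(v_{3^{\rm out}}-v_{3^{\rm in}})\ge2^{-15}/\sqrt{qN}$;

iii) $\beta_N^2\ge2^{-15}/N$, whereas the objective of (9) is at most $18q/N^2$ at all points of $\mathcal K_N$ with $Z_p=0$ for $p>q$. □

Thus neither distant datasets nor high orders can be removed from Theorem III.1. The realization here depends on $N$, so there is no conflict with Theorem IV.1.

*Proof.* i) Put $\bar u=\mathbb Eu_0$ and $\bar y=-\mathbb E\phi(-\bar u,\xi)$. Since $\|\phi\|\le1$, we have $\|y_2+\bar u\|_{L^2}\le2/\sqrt N$. Since $\hat\Phi$ is $1$-Lipschitz,

$$
\|y_3-\bar y\|_{L^2}\le3/\sqrt N. \tag{12}
$$

Let $F$ be the population risk minus the empirical risk. The first is $1$-smooth and the second is convex, so

$$
F(y_3)\le F(\bar y)+\langle\nabla F(\bar y),y_3-\bar y\rangle+\tfrac12\|y_3-\bar y\|^2 .
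$$

We have $\mathbb EF(\bar y)=0$ and $\|\nabla F(\bar y)\|_{L^2}\le1/\sqrt N$. The gap is therefore at most $3/N+9/(2N)$.

ii) We give a realized form as an orthogonal sum of two parts. The slack $D$ in (3) is additive over such sums.

The first part lies along $e_\emptyset$. It consists of the minimizer and the trajectory of the scalar function $f$ with $f(1)=0$ whose derivative is $(y-1)/2$ clipped to $[-\frac12,\frac12]$. With $\varepsilon=N^{-1/2}\le\frac14$, the derivatives at times $\star,0,1,2,3$ are

$$
0,\qquad-\tfrac12,\qquad\tfrac12,\qquad-\tfrac{1+\varepsilon}4,\qquad-\tfrac{3-\varepsilon}8 .
$$

They differ pairwise by at least $1/32$. As $f$ is convex and $\frac12$-smooth, $D\ge\frac12(\Delta g)^2\ge2^{-11}$ between different times. At equal times, $D=0$.

For the second part, let $c=2^{-7}$ and $b=c/(2\sqrt{qN})$, and take the following triples.

| time | $y$ | $g$ | $v$ |
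|---|---|---|---|
| $\star$ | $0$ | $0$ | $0$ |
| $0$ | $0$ | $-c\,e_j$ | $0$ |
| $1$ | $cN\mathbf 1_I$ | $c(\varepsilon\mathbf 1_I+e_I)$ | $c^2N^{3/2}$ |
| $2$ | $-c\varepsilon\,e_I$ | $b\mathbf 1_I-\frac{c\varepsilon}2e_I$ | $0$ |
| $3$ | $\frac{c\varepsilon}2e_I-b\mathbf 1_I$ | $c\,e_j$ | $-cb$ if $j\in I$, else $0$ |

Averaging $g$ over $j\in I$ verifies the plant equations. The combined gradients have squared norm at most $\frac14+2c^2<1$.

Consider two different times, and write

$$
D=(v-\langle g',y\rangle)+(\langle g',y'\rangle-v')-\tfrac12\|g-g'\|^2 .
$$

The middle term is nonnegative in every row. Outside time $1$, we have $\|y\|,\|g\|\le c$ and $|v|\le c^2$. At time $1$, we have $\|g\|=\sqrt2c$ and $v=c\|y\|$. So the first and last terms are each at least $-3c^2$. Since $6c^2<2^{-11}$, the total slack is positive.

Now consider equal times, with $t=|I\setminus I'|\ge1$. At times $0$ and $3$, $D=0$. At time $1$, $D=c^2(t\sqrt N-t/N-1)\ge0$. At time $2$,

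$$
D=\frac{c^2}{4N}-tb^2,
$$

which is nonnegative for $t\le q$. The point therefore lies in $\mathcal K_N^q$, and its objective is $cb=2^{-15}/\sqrt{qN}$.

iii) With $b=0$, the same point lies in $\mathcal K_N$. Its neighboring hypotheses are at squared distance $c^2/(2N)=2^{-15}/N$.

Next, take any point of $\mathcal K_N$ and the instances built from it in Step 4. By (12), the hypotheses of two independent datasets have mean-square distance at most $18/N$. As $n\to\infty$, these datasets are disjoint $N$-subsets of $[n]$ with probability tending to one. Hence (10) gives $2\sum_{p\ge1}\binom Np\|y_{3,p}\|^2\le18/N$. The claim follows from $\binom{N-1}{p-1}=\frac pN\binom Np$. ■

## V. Application to data-based optimization dynamics

Take class (G) with $m=0$, $B<\infty$ and $\sigma\ge B$. We consider two classical realizations. The first is gradient descent with steps $\alpha_k\in[0,2/L]$ and $\tau=\sum_k\alpha_k>0$. The second minimizes the empirical risk plus $\|y\|^2/(2\tau)$, which corresponds to $T=0$ and $h_{00}=\tau$. For both, the usual stability argument [2], [3] bounds the gap by $2B^2\tau/N$.

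**Proposition V.1.** Let $\varrho=\sqrt{1+1/N}$. For both realizations,

$$
\frac{B^2\tau}N\le\mathrm{gap}_N\le\varrho\,\frac{B^2\tau}N .
$$

For regularized empirical risk minimization, the supremum of $\mathrm{gap}_N$ over $L$ equals the upper bound, for every $N$ and $\tau$. □

*Proof.* The scalar loss $B\xi y$, with $\xi$ a uniform sign, attains the lower bound.

For the upper bound, compare the trajectories $y,y'$ on $\mathcal S_N$ and $\mathcal S_N^1$. The gradient step on the $N-1$ common samples is nonexpansive, and so is their resolvent. Given those samples, $\phi(y_k,\xi_1)$ and $\phi(y_k',\xi')$ are i.i.d. and bounded by $B$. Their difference therefore has $L^2$ norm at most $\sqrt2B$. Summing over the steps gives

$$
\beta:=\|y_T-y_T'\|_{L^2}\le\sqrt2B\tau/N .
$$

Now use the same replacement $\xi'$ in every $\mathcal S_N^i$. The $N+1$ hypotheses $y_T(\mathcal S_N),y_T(\mathcal S_N^1),\dots,y_T(\mathcal S_N^N)$ form a regular simplex of side $\beta$ in $L^2$. Its height is $\beta\varrho/\sqrt2$. Since $\ell(\cdot,\xi')$ is convex and $B$-Lipschitz,

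$$
r_T-\hat r_T\le B\Big\|y_T(\mathcal S_N)-\frac1N\sum_iy_T(\mathcal S_N^i)\Big\|_{L^2}=\frac{B\beta\varrho}{\sqrt2}\le\varrho\,\frac{B^2\tau}N .
$$

For the last claim, let $c=B\tau/N$ and fix $\gamma\in(Bc,\varrho Bc)$. Take the realized triples

$$
\theta_\star=(0,-Be_j,0),\qquad\theta_{\rm in}=(c\mathbf 1_I,-Be_j,-Bc),\qquad\theta_{\rm out}=\Big(c\mathbf 1_I,\tfrac B\varrho\big(\tfrac1N\mathbf 1_I-e_j\big),\gamma-Bc\Big).
$$

They satisfy (5), (6) and $\|g\|=B$. Triples of the first two kinds lie on one linear function, so they are mutually admissible. For the other pairs of distinct triples, with $t=|I\setminus I'|$, the quantity $v-v'-\langle g',y-y'\rangle$ is as follows.

| $\theta$ | $\theta'$ | value |
|---|---|---|
| out | in or $\star$ | $\gamma-Bc$ |
| out | out | $Bct/(\varrho N)$ |
| in | out | $Bc(1+t/N)/\varrho-\gamma$ |
| $\star$ | out | $Bc(1+1/\varrho)-\gamma$ |

All four are positive, because $t\ge1$ and $\varrho\le\sqrt2$. Hence (3) holds for all large $L$, and Theorem III.1 gives $\mathrm{gap}_N\ge\gamma$. ■

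## VI. Conclusion

For linear learning dynamics, worst-case generalization is exactly the value of a robust performance problem. The system in question consists of one copy of the plant for each order of sample interaction, with the copies coupled by constraints indexed by dataset overlap. Its dual certificates are complete. For a fixed nondegenerate plant, it reduces as $N\to\infty$ to a nominal loop and the one-sample sensitivity loop. At finite $N$, neither the high orders nor the distant datasets can be dropped.

The worst case is taken over all dimensions, and the extremal instances constructed here have, in general, dimension at least exponential in $N$. The coefficients of the plant must also be independent of the data. Open questions include a program of polynomial size for multi-pass stochastic methods, and the synthesis of the realization $H$ that minimizes the exact test error.
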